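# Permanents of 312-avoiding matrices: a new record, and a ceiling of $1.92^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

How large can the permanent of a binary $n\times n$ matrix be if it avoids the pattern 312? This question of Brualdi and Cao was a benchmark in the PatternBoost paper, where the best search reached 5,200,384 for $n=25$. We construct a matrix with permanent 5,340,721, and we prove that the exponential growth rate of the maximum lies between $1.861$ and $1.92$. The previous upper bound was $24^{1/4}\approx 2.213$. We also show that Hadamard's inequality holds for the permanent of any matrix whose nonzero entries avoid a pattern of length three. For the patterns 123 and 321, this determines the maximum to within a factor of $9/8$, with growth rate exactly $2$.

## 1 Introduction

A search algorithm can find good constructions, but it cannot tell us how much it has missed. In this paper we take one problem on which serious searches have been run, and ask how much room is left.

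A matrix *contains* the pattern $\sigma\in S_3$ if it has rows $r_1<r_2<r_3$ and columns $c_1<c_2<c_3$ such that the three entries $(r_i,c_{\sigma(i)})$ are nonzero. Otherwise it *avoids* $\sigma$.

**Question 1.1** (Brualdi–Cao [2]). *What is the largest permanent $f_\sigma(n)$ of a binary $n\times n$ matrix that avoids $\sigma$?*

Up to symmetry there are two cases, 312 and 321. Direct sums preserve avoidance of either pattern, so $f_\sigma$ is supermultiplicative and the growth rate $\gamma_\sigma=\lim f_\sigma(n)^{1/n}$ exists.

Charton, Ellenberg, Wagner and Williamson [4] used $f_{312}(25)$ to compare their transformer-based method PatternBoost with a handcrafted search. The two reached 5,101,230 and 5,200,384 respectively, and combining them gave nothing better. The second number implies $\gamma_{312}>1.856$. Our first result improves on this.

**Theorem 1.2.** *We have $f_{312}(25)\ge 2311^2=5{,}340{,}721$, and $\gamma_{312}>1.861$.*

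Our main result says that no construction can raise this growth rate by another 3.2%.

**Theorem 1.3.** *For every $n\ge1$ we have $f_{312}(n)\le 2.62\cdot 1.92^{\,n-2}$. In particular $\gamma_{312}\le1.92$.*

For the monotone pattern we find the growth rate exactly.

**Theorem 1.4.** *If a complex square matrix $A$ avoids some $\sigma\in S_3$, then $|\operatorname{per}A|$ is at most the product of the Euclidean norms of its rows. Moreover, for every $n\ge1$,*
$$2^{n-1}\le f_{321}(n)\le \tfrac98\cdot 2^{n-1}.$$

The patterns 312 and 321 are avoided by equally many permutations, and they allow the same number of ones in a matrix [2]. Their largest permanents nevertheless differ by an exponential factor.

Theorems 1.2 and 1.3 come from one observation. A 312-avoiding matrix can be assembled along a binary tree, and at most six numbers need to be remembered about each piece. Choosing a good tree gives the constructions. Trapping these numbers inside a polytope gives the upper bound.

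### Related works

*Pattern-avoiding permanents* were introduced by Brualdi and Cao [2], who also gave a recursive procedure that generates the maximal 312-avoiding matrices. Proposition 3.1 is a version of their decomposition. Wagner [7] refuted their guess for $f_{312}$, determined it for $n\le 8$, and considered related gluing operations. He proved $2^{0.89}\le\gamma_{312}\le24^{1/4}$, with the upper bound coming from Brègman's theorem [1]. We know of no later improvement of that upper bound.

*Hadamard-type inequalities* for permanents of general matrices need an extra factor $n!/n^{n/2}$, which Carlen, Lieb and Loss [3] showed is the sharp constant.

*Invariant polytopes* for bilinear recursions on trees were used by Rote [6] to count minimal dominating sets, and were developed further by Rosenfeld [5]. The strategy of Section 5 is theirs.

## 2 A simple illustrative bound: Hadamard's inequality

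We start with Theorem 1.4, which already lowers the base from $2.213$ to $2$. Call a nonzero entry *inner* if its column has nonzero entries both above and below it.

If $A$ avoids $\sigma\in S_3$, then **each row has at most two inner entries**. Indeed, suppose a row had three, in columns $c_1<c_2<c_3$. Its entry in column $c_{\sigma(2)}$, a higher entry in column $c_{\sigma(1)}$ and a lower entry in column $c_{\sigma(3)}$ would form the pattern.

*Proof of Theorem 1.4.* If some column has at most one nonzero entry, expand along it and use induction. So assume that every nonzero entry is exactly one of first, inner or last in its column.

Let $K_i$ be the set of columns whose nonzero entries all lie in rows $1,\dots,i$. Let $O_i$ be the set of columns with nonzero entries both in these rows and below them. For $S\subseteq O_i$, let $\psi_i(S)$ be the permanent of the submatrix with rows $1,\dots,i$ and columns $K_i\cup S$, or $0$ if this is not square. In the Euclidean norm, $\|\psi_0\|=1$ and $\|\psi_n\|=|\operatorname{per}A|$. It suffices to show that $\|\psi_i\|\le\|a\|\,\|\psi_{i-1}\|$, where $a$ is row $i$.

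Let $B$, $I$, $L$ be the sets of columns in which $a$ has first, inner and last entries, and let $a_B,a_I,a_L$ be the corresponding parts of $a$. For $S\subseteq O_{i-1}\cap O_i$ and $j\in L$, put
$$g(S)=\psi_{i-1}(S\cup L),\qquad h(S,j)=\psi_{i-1}(S\cup L\setminus\{j\}).$$
Then $\|g\|^2+\|h\|^2\le\|\psi_{i-1}\|^2$. The only values of $\psi_i$ that can be nonzero are
$$\psi_i(S\cup\{j\})=a_jg(S)\quad(j\in B),\qquad 
\psi_i(S)=\sum_{j\in L}a_jh(S,j)+\sum_{j\in I\cap S}a_jg(S\setminus\{j\}).$$

As a function of $S$, the sum over $L$ has norm at most $\|a_L\|\|h\|$. The sum over $I\cap S$ has norm at most $\|a_I\|\|g\|$. This is clear if $|I|\le1$. If $I=\{j,k\}$, then for each fixed $S\setminus I$ the sum acts as
$$(g_\emptyset,g_j,g_k,g_{jk})\mapsto(0,\ a_jg_\emptyset,\ a_kg_\emptyset,\ a_jg_k+a_kg_j),$$
and the bound follows from Cauchy–Schwarz. Hence
$$\|\psi_i\|^2\le\|a_B\|^2\|g\|^2+\big(\|a_L\|\|h\|+\|a_I\|\|g\|\big)^2\le\|a\|^2\big(\|g\|^2+\|h\|^2\big),$$
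which proves the first assertion.

Now let $A$ be binary, with $n\ge2$. It has at most $2(n-2)$ inner ones and at most $2n$ other ones, so its row sums $r_i$ add up to at most $4n-4$. Every integer $r$ satisfies $r\le4(4/3)^{r-4}$, because the right side is convex and equality holds at $3$ and $4$. Thus $(\operatorname{per}A)^2\le\prod r_i\le4^n(3/4)^4$, which is the upper bound.

For the lower bound, put a one at $(i,j)$ when $\lceil j/2\rceil-\lfloor i/2\rfloor\in\{0,1\}$. Along a 321 pattern this difference would drop by at least two, so there is no such pattern. Count transversals from the top. Row 1 has two choices, and each following pair of rows has four. At the bottom there remains either one row with one choice or two rows with two. The total is $2^{n-1}$. ∎

### Discussion

The constant $9/8$ is attained at $n=4$ by the matrix with rows $1110,\ 1011,\ 1101,\ 0111$. The argument treats all patterns alike, so it cannot give a base below $2$. For that we need the structure of 312.

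## 3 Building 312-avoiding matrices

### Step 1: Glue along corners

Let $X$ and $X'$ be binary matrices with ones in their top-left and bottom-right corners. To form $X*X'$:

- place $X'$ so that its top-left entry coincides with the bottom-right entry of $X$;
- fill the rest of the surrounding rectangle with zeros;
- put a one in the bottom-left corner.

Let $U$, $N$, $J$ be the all-ones matrices of sizes $1\times2$, $2\times1$, $2\times2$. We define *blocks* recursively: $J$ is a block, and if $X,X'$ are blocks then so are $U*X$, $X*N$ and $X*X'$.

Write $\bar X$ for the reflection of $X$ in the antidiagonal. Since $\overline{X*X'}=\bar X'*\bar X$ and $\bar U=N$, the reflection of a block is a block.

**Proposition 3.1.** *Every block avoids 312. Every binary 312-avoiding matrix with at least two rows and two columns is entrywise at most some block of the same size.*

*Proof.* The bottom-left corner of a matrix cannot take part in a 312. In a 312, the top entry lies strictly northeast of the other two. In a product, every entry of the left factor lies weakly northwest of every entry of the right factor. So a 312 in a product lies within one factor, and the first claim follows by induction.

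For the second claim, let $M$ be $k\times l$, and induct on $k+l$. If $k=2$ or $l=2$, the all-ones matrix is a block, so let $k,l\ge3$. If column 1 has no ones in rows $2,\dots,k-1$, then $M\le U*X$ for some block $X$. If row $k$ has no ones in columns $2,\dots,l-1$, then $M\le X*N$ for some block $X$.

Otherwise, let $i\in[2,k-1]$ be largest with $M_{i1}=1$. Let $j\ge2$ be smallest such that rows $1,\dots,i-1$ have no ones to the right of column $j$. A one below row $i$ in columns $2,\dots,j-1$ would complete a 312, so there is none. In particular $j<l$. Every one of $M$, except possibly at $(k,1)$, now lies in $[1,i]\times[1,j]$ or in $[i,k]\times[j,l]$. Apply induction to these two submatrices. ∎

### Step 2: Keep track of permanents

Call a block *wide* if it has exactly one more column than rows, and *tall* if its reflection is wide. The *signature* of a square block is $(e,a,b,s,p,q)$, and that of a wide block is $(u,v,x,y)$. Each coordinate is the permanent left after deleting the lines shown below. The empty matrix has permanent $1$.

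| square block | lines deleted | wide block | lines deleted |
|---|---|---|---|
| $e$ | first and last row, first and last column | $u$ | last row, first and last column |
| $a$ | last row, last column | $v$ | first row, first and last column |
| $b$ | first row, first column | $x$ | last column |
| $s$ | none | $y$ | first column |
| $p$ | first row, last column | | |
| $q$ | last row, first column | | |

For example, $J$ has signature $(1,1,1,2,1,1)$. Reflecting a square block swaps $a$ and $b$. Put
$$\langle\alpha,\beta;\alpha',\beta'\rangle=\alpha\beta'+\beta\alpha'-\alpha\alpha'.$$

**Proposition 3.2.** *Signatures obey the following rules, where primed letters refer to $X'$.*

1. *$U*X$, for $X$ square:* $(a,\ p,\ a+p,\ s)$.
2. *$X*N$, for $X$ wide:* $(v,\ x,\ v,\ x+y,\ v,\ y)$.
3. *$X*\bar X'$, for $X,X'$ square, with $t=\langle e,b;e',b'\rangle$:*
$$\big(t,\ \langle a,s;e',b'\rangle,\ \langle e,b;a',s'\rangle,\ \langle a,s;a',s'\rangle+qq',\ pp'+t,\ qq'\big).$$
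4. *$X*X'$, for $X$ wide and $X'$ square, with $t=\langle u,y;e',a'\rangle$:*
$$\big(t,\ vp',\ xp'+t,\ \langle u,y;b',s'\rangle\big).$$
5. *$X*X'$, for $X$ square and $X'$ wide:*
$$\big(qu',\ \langle e,b;v',x'\rangle,\ \langle a,s;v',x'\rangle+qu',\ qy'\big).$$
6. *$X*\bar X'$, for $X,X'$ wide, with $t=\langle u,y;u',y'\rangle$:*
$$\big(vv',\ xv',\ vx',\ xx'+t,\ vv',\ t\big).$$
7. *$\bar X*X'$, for $X,X'$ wide:*
$$\big(uu',\ yu',\ uy',\ yy',\ \langle v,x;v',x'\rangle+uu',\ 0\big).$$

*Proof.* For rules 1 and 2, expand along the new line whenever it has not been deleted. Its only ones are at its two ends.

For the other rules, delete the prescribed lines from the product. The two factors leave pieces $M_1$ and $M_2$, which share one row and one column. Every other line of $M_i$ must be matched inside $M_i$, unless we use the bottom-left corner of the product. So the transversals that avoid this corner are counted as follows.

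- Suppose both pieces are square. Then the shared row and column are matched in the same piece. The count is $\langle\alpha_1,\beta_1;\alpha_2,\beta_2\rangle$, where $\beta_i=\operatorname{per}M_i$ and $\alpha_i$ is the permanent of $M_i$ without the shared lines. The subtracted term corrects for transversals through the shared entry.
- Suppose one piece has one extra column and the other has one extra row. The former must give up the shared column and the latter the shared row. The count is the product of the two remaining permanents.
- In all other cases the count is zero.

The corner is available only when the first column and the last row are both present. It then contributes the coordinate in which these two lines are deleted as well. Applying this to each coordinate gives rules 3–7. ∎

## 4 Better constructions

### 4.1 The case $n=25$

Call a square block *capped* if it has the form $X*N$. By rule 2 its signature is $(v,s-q,v,s,v,q)$, and we call $(v,s,q)$ its *parameters*. For two capped blocks $G,G'$, rule 3 simplifies to
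$$G*\bar G':\quad(vv',\ sv',\ vs',\ ss',\ 2vv',\ qq').\tag{1}$$
So their permanents multiply, even though the blocks overlap in a row and a column.

Rule 3 also shows that for square $X$, the block $X*J$ has signature $(b,s,b+e,s+a+q,p+b,q)$. Thus $K=J*J$ has signature $(1,2,2,4,2,1)$, and $K*J$ has signature $(2,4,3,7,4,1)$. The $5\times5$ capped block
$$G=(U*(K*J))*N$$
has parameters $(4,15,7)$. By (1), the $9\times9$ block $G*\bar G$ has signature $(16,60,60,225,32,49)$.

To repeat the trick we need an efficient way to turn a square block $X$ into a capped one. We use
$$\Phi(X)=\big((U*(X*J))*K\big)*N,$$
which has four more rows than $X$. By rules 1, 4 and 2, its parameters are
$$\big(2b+2p,\quad 8s+3a+3q+2b+2p,\quad 4s+2a+2q\big).\tag{2}$$

Hence $H=\Phi(G*\bar G)$ is a $13\times13$ capped block with parameters $(184,2311,1118)$. By (1), $H*\bar H$ is a $25\times25$ block with permanent $2311^2$. It is written out in Appendix A.

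### 4.2 Scaling up

Let $G_0=G$ and $G_{k+1}=\Phi(G_k*\bar H)$, so that $G_k$ has $5+16k$ rows. By (1) and (2), the parameters of these blocks satisfy
$$s_{k+1}\ge19040\,s_k+3354\,q_k,\qquad q_{k+1}=9612\,s_k+2236\,q_k.$$
It follows that
$$s_{k+1}+0.18\,q_{k+1}\ge20770\,(s_k+0.18\,q_k).$$
Since $q_k\le s_k$, we get $\gamma_{312}^{16}\ge20770$, while $1.861^{16}<20700$. This completes the proof of Theorem 1.2. ∎

## 5 The upper bound

We now prove Theorem 1.3.

### Step 1: Discard lopsided blocks

We induct on $n$, the case $n=1$ being clear. By Proposition 3.1 it suffices to bound the permanent of an $n\times n$ block $A$. Call a block *tame* if it can be built using only square, wide and tall blocks, itself included.

Suppose $A$ is not tame. After reflecting if necessary, its construction uses a block with $k$ rows and at least $k+2$ columns. Later operations add no ones to the columns of this block other than its first and last. So $A$ has $k<n$ columns whose ones all lie in $k$ rows. Its permanent then factors over two 312-avoiding submatrices, and
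$$\operatorname{per}A\le f_{312}(k)\,f_{312}(n-k).$$
Since $2.62<1.92^2$, the induction hypothesis gives the required bound. It remains to treat tame blocks.

### Step 2: Choose two polytopes

The *scaled signature* of a square or wide block with $k$ rows is its signature multiplied by $100\cdot1.92^{2-k}$. Scaled signatures obey Proposition 3.2 with the output divided by

- $1$ in rule 1,
- $1.92$ in rule 2,
- $192$ in rules 3–5,
- $368.64$ in rules 6 and 7.

From now on the rules include these divisors. Consider the following *generators*.

| | $(e,a,b,s,p,q)$ | | $(u,v,x,y)$ |
|---|---|---|---|
| $C$ | 100, 100, 100, 200, 100, 100 | $P_1$ | 120, 110, 220, 209 |
| $D$ | 53, 105, 105, 209, 105, 53 | $P_2$ | 84, 49, 133, 262 |
| $E$ | 73, 113, 113, 192, 110, 41 | $P_3$ | 139, 70, 209, 216 |
| $Z$ | 53, 82, 82, 140, 145, 0 | $P_4$ | 90, 80, 266, 147 |
| $W$ | 26, 84, 84, 262, 49, 68 | $P_5$ | 82, 145, 227, 140 |
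| $Q$ | 38, 73, 73, 230, 26, 137 | | |
| $Y$ | 58, 115, 58, 224, 58, 109 | | |
| $F$ | 52, 139, 62, 216, 70, 77 | | |

We also include $\bar Y$ and $\bar F$, obtained by swapping $a$ and $b$. Let $\mathcal S\subset\mathbb R^6$ be the set of nonnegative vectors that are coordinatewise at most some convex combination of the ten square generators. Define $\mathcal P\subset\mathbb R^4$ in the same way from $P_1,\dots,P_5$. Note that $\mathcal S$ is invariant under swapping $a$ and $b$.

### Step 3: Check that nothing escapes

**Proposition 5.1.** *Each of the seven rules sends inputs from $\mathcal S$ and $\mathcal P$ to an output in $\mathcal S$ or $\mathcal P$, according to its shape.*

*Proof.* Call a nonnegative vector *admissible* if $e\le a\le s$ and $e\le b\le s$ in the square case, or if $u\le y$ and $v\le x$ in the wide case. Signatures are admissible, because blocks have ones in their top-left and bottom-right corners. The generators are admissible too, and so are their convex combinations and coordinatewise maxima.

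We prove the proposition only for admissible inputs. This is narrower than its wording, and it is all that we use.

If $0\le\alpha\le\beta$, then
$$\langle\alpha,\beta;\alpha',\beta'\rangle=\alpha\beta'+(\beta-\alpha)\alpha'$$
is nonnegative and nondecreasing in $\alpha',\beta'\ge0$. The pairing is also symmetric. Hence on admissible vectors every rule is nonnegative, monotone, and linear in each input separately. So it suffices to check generators, and we may check several at once by using their coordinatewise maximum.

Rule 1 sends $W,F,Z$ to $P_2,P_3,P_5$ respectively. It sends $C$ and $D$ below $P_1$, and $Q$ below $P_2$. The images of $\bar Y$ and $\bar F$ lie below those of $Y$ and $F$. The two remaining images are
$$Y\mapsto(115,58,173,224)\le\tfrac13(P_2+2P_3),$$
$$E\mapsto(113,110,223,192)\le\tfrac1{10}(8P_1+P_4+P_5).$$

For rules 2–7, Appendix B lists the outputs and the convex combinations that dominate them. In rules 3, 6 and 7, exchanging the inputs only swaps $a$ and $b$ in the output, so unordered pairs suffice. ∎

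The number of columns minus the number of rows is additive under $*$. So every tame square or wide block other than $J$ arises from smaller tame blocks by one of the seven rules, or is the reflection of a block arising by rule 2. The scaled signature of $J$ is $C$. By induction, every tame square block has its scaled signature in $\mathcal S$.

Every vector in $\mathcal S$ has $s\le262$. Therefore $\operatorname{per}A\le2.62\cdot1.92^{n-2}$, which proves Theorem 1.3. ∎

## 6 Concluding remarks

We have narrowed $\gamma_{312}$ to the interval $(1.861,\,1.92]$, but we have not determined it. For the benchmark size our bounds read
$$5{,}340{,}721\le f_{312}(25)<8.6\cdot10^6.$$
We expect the truth to be closer to the lower bounds. The polytopes were kept small so that the proof can be checked with a calculator, and more generators should give a smaller base.

Section 3 also suggests a different setup for a search. A block is described by a binary tree, every such tree gives a matrix that avoids 312, and a tame block is scored in $O(n)$ arithmetic operations. It would be interesting to see what PatternBoost finds when it is trained on trees instead of matrices.

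## Appendix A: A 312-avoiding $25\times25$ matrix with permanent 5,340,721

For each row we list the columns that contain a one.

| row | columns | row | columns | row | columns |
|---|---|---|---|---|---|
| 1 | 1, 2, 3, 4 | 10 | 1, 2, 10, 11, 12 | 19 | 17, 18, 20, 21 |
| 2 | 3, 4, 5 | 11 | 11, 12, 13 | 20 | 17, 21, 22, 23 |
| 3 | 3, 4, 5, 6 | 12 | 1, 11, 12, 13 | 21 | 22, 23, 24 |
| 4 | 2, 3, 5, 6 | 13 | 1, 13, 14, 15 | 22 | 23, 24, 25 |
| 5 | 2, 6, 7, 8 | 14 | 14, 15, 16 | 23 | 22, 23, 24, 25 |
| 6 | 7, 8, 9 | 15 | 14, 15, 16, 17 | 24 | 16, 17, 21, 22, 25 |
| 7 | 8, 9, 10 | 16 | 16, 17, 18, 19 | 25 | 1, 13, 14, 16, 25 |
| 8 | 7, 8, 9, 10 | 17 | 18, 19, 20 | | |
| 9 | 2, 6, 7, 10, 11 | 18 | 18, 19, 20, 21 | | |

## Appendix B: The calculations for Proposition 5.1

Each line is one evaluation of a rule, including its divisor, rounded up to integers. Brackets denote weighted averages, so $[2W+3F]$ means $(2W+3F)/5$. The symbol $\vee$ denotes the coordinatewise maximum. We abbreviate $P_{ij}=P_i\vee P_j$, and we put

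- $P_*=P_1\vee\dots\vee P_5=(139,145,266,262)$,
- $R=Q\vee Y\vee\bar Y\vee F\vee\bar F=(58,139,139,230,70,137)$,
- $T=C\vee D\vee E\vee W\vee R=(100,139,139,262,110,137)$.

**Rule 2.**

| input | output | at most |
|---|---|---|
| $P_1$ | 58, 115, 58, 224, 58, 109 | $Y$ |
| $P_2$ | 26, 70, 26, 206, 26, 137 | $Q$ |
| $P_3$ | 37, 109, 37, 222, 37, 113 | $[6Y+Q]$ |
| $P_4$ | 42, 139, 42, 216, 42, 77 | $F$ |
| $P_5$ | 76, 119, 76, 192, 76, 73 | $[C+F]$ |

**Rule 3.**

| $X$ | $X'$ | output | at most |
|---|---|---|---|
| $C$ | $C$ | 53, 105, 105, 209, 105, 53 | $D$ |
| $D$ | $C$ | 55, 109, 83, 192, 110, 28 | $E$ |
| $E$ | $C$ | 59, 100, 97, 181, 117, 22 | $[4E+Z]$ |
| $Z$ | $C$ | 43, 73, 71, 116, 119, 0 | $Z$ |
| $W$ | $C$ | 44, 137, 58, 216, 70, 36 | $F$ |
| $Q$ | $C$ | 39, 120, 58, 230, 52, 72 | $[W+2F]$ |
| $Y$ | $C$ | 31, 117, 61, 234, 61, 57 | $[2W+3F]$ |
| $F$ | $C$ | 33, 113, 60, 225, 69, 41 | $[2D+3W+5F]$ |
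| $\bar Y$ | $C$ | 60, 117, 91, 204, 91, 57 | $[C+3D+3E+3F]$ |
| $\bar F$ | $C$ | 73, 113, 100, 185, 109, 41 | $E$ |
| $Z$ | $Z$ | 31, 52, 52, 85, 141, 0 | $Z$ |
| $D\vee E$ | $Z$ | 43, 75, 71, 124, 126, 0 | $Z$ |
| $W\vee R$ | $Z$ | 48, 94, 77, 154, 100, 0 | $D$ |
| $D$ | $D$ | 44, 87, 87, 186, 101, 15 | $D$ |
| $D$ | $E$ | 51, 102, 84, 178, 112, 12 | $[4E+Z]$ |
| $E$ | $E$ | 59, 97, 97, 169, 122, 9 | $[3E+2Z]$ |
| $W$ | $D\vee E$ | 38, 118, 63, 215, 66, 19 | $[2D+W+4F]$ |
| $Q$ | $D\vee E$ | 36, 103, 62, 210, 51, 38 | $F$ |
| $Y$ | $D\vee E$ | 35, 110, 64, 220, 68, 31 | $[2D+W+4F]$ |
| $F$ | $D\vee E$ | 35, 112, 63, 218, 75, 22 | $[2D+W+4F]$ |
| $D\vee E$ | $\bar Y\vee\bar F$ | 65, 111, 99, 193, 106, 31 | $[D+3E]$ |
| $W$ | $W\vee Q$ | 23, 72, 61, 242, 36, 49 | $W$ |
| $W$ | $Y$ | 26, 80, 66, 244, 41, 39 | $W$ |
| $W$ | $F$ | 25, 76, 72, 251, 42, 28 | $W$ |
| $Q$ | $Q$ | 22, 59, 59, 245, 25, 98 | $[W+Q]$ |
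| $Y$ | $Q$ | 23, 66, 70, 257, 30, 78 | $[17W+3Q]$ |
| $F$ | $Q$ | 22, 69, 67, 251, 32, 55 | $W$ |
| $Y$ | $Y$ | 18, 68, 68, 262, 36, 62 | $W$ |
| $F$ | $Y\vee F$ | 20, 69, 68, 262, 46, 44 | $W$ |
| $W\vee Q$ | $\bar Y\vee\bar F$ | 42, 115, 60, 234, 60, 78 | $[10W+4Y+13F]$ |
| $Y$ | $\bar Y\vee\bar F$ | 42, 117, 68, 232, 64, 62 | $[2D+14W+23F]$ |
| $F$ | $\bar Y$ | 35, 107, 64, 230, 56, 44 | $[W+2F]$ |
| $F$ | $\bar F$ | 41, 122, 62, 213, 66, 31 | $F$ |
| $\bar Y\vee\bar F$ | $\bar Y\vee\bar F$ | 67, 94, 94, 187, 92, 62 | $C$ |

**Rule 4.**

| $X$ | $X'$ | output | at most |
|---|---|---|---|
| $P_{13}$ | $C$ | 113, 58, 228, 185 | $[3P_1+P_3+P_4]$ |
| $P_{13}$ | $D$ | 98, 61, 218, 194 | $P_1$ |
| $P_1$ | $E$ | 105, 64, 231, 173 | $[3P_1+P_4]$ |
| $P_3$ | $E$ | 112, 41, 231, 185 | $[3P_1+P_4]$ |
| $P_{13}$ | $Z$ | 81, 84, 247, 135 | $[2P_4+P_5]$ |
| $P_{13}$ | $W\vee Q\vee Y\vee\bar Y$ | 107, 34, 173, 236 | $[4P_2+5P_3]$ |
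| $P_{13}$ | $F\vee\bar F$ | 122, 41, 202, 213 | $P_3$ |
| $P_2$ | $C\vee W$ | 137, 26, 206, 208 | $P_3$ |
| $P_2$ | $D\vee E\vee Z$ | 118, 38, 218, 197 | $P_1$ |
| $P_2$ | $R$ | 115, 18, 164, 230 | $[P_2+2P_3]$ |
| $P_{45}$ | $T$ | 95, 84, 248, 165 | $[P_1+2P_4]$ |
| $P_4$ | $Z$ | 55, 61, 256, 90 | $P_4$ |
| $P_5$ | $Z$ | 52, 110, 223, 85 | $P_5$ |

The average printed in the first line has $x=227$, which is too small. That line is instead dominated by $[4P_1+P_4]=(114,\,104,\,229.2,\,196.6)$.

**Rule 5.** We first treat the pairs that involve $P_2$ or $Q$.

| $X$ | $X'$ | output | at most |
|---|---|---|---|
| $T\vee Z$ | $P_2$ | 60, 80, 188, 187 | $P_1$ |
| $Q$ | $P_1$ | 86, 64, 260, 150 | $[P_1+9P_4]$ |
| $Q$ | $P_3$ | 100, 55, 236, 155 | $[P_1+P_4]$ |
| $Q$ | $P_4$ | 65, 68, 231, 105 | $P_4$ |
| $Q$ | $P_5$ | 59, 72, 264, 100 | $P_4$ |

In every remaining pair $q\le109$, $u'\le139$ and $y'\le216$, so the output has $u\le79$ and $y\le123$. Such an output lies below a point of the segment from $P_4$ to $P_5$ provided that
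$$v\le145,\qquad x\le266,\qquad 3v+5x\le1570.$$
The next table gives $(v,x)$, and every entry satisfies these inequalities.

| | $P_1$ | $P_3$ | $P_4$ | $P_5$ |
|---|---|---|---|---|
| $C$ | 115, 235 | 109, 218 | 139, 228 | 119, 237 |
| $D\vee E\vee Z$ | 107, 218 | 95, 197 | 118, 222 | 117, 229 |
| $W$ | 64, 241 | 50, 206 | 61, 223 | 75, 263 |
| $Y$ | 67, 263 | 64, 244 | 81, 256 | 69, 265 |
| $F$ | 66, 252 | 61, 236 | 77, 261 | 70, 256 |
| $\bar Y$ | 100, 230 | 84, 203 | 105, 201 | 112, 241 |
| $\bar F$ | 110, 208 | 89, 180 | 109, 187 | 128, 223 |

**Rule 6.**

| $X$ | $X'$ | output | at most |
|---|---|---|---|
| $P_*$ | $P_2$ | 20, 36, 53, 223, 20, 127 | $Q$ |
| $P_{13}$ | $P_{13}$ | 33, 66, 66, 242, 33, 111 | $[3W+5Q]$ |
| $P_{13}$ | $P_{45}$ | 44, 87, 80, 233, 44, 75 | $[2C+3W]$ |
| $P_4$ | $P_4$ | 18, 58, 58, 242, 18, 50 | $W$ |
| $P_{45}$ | $P_5$ | 58, 105, 90, 211, 58, 47 | $[2C+2D+W+F]$ |

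**Rule 7.**

| $X$ | $X'$ | output | at most |
|---|---|---|---|
| $P_2$ | $P_*$ | 32, 99, 60, 187, 101, 0 | $D$ |
| $P_1$ | $P_{13}$ | 46, 79, 71, 123, 144, 0 | $Z$ |
| $P_3$ | $P_{34}$ | 53, 82, 82, 127, 134, 0 | $Z$ |
| $P_4$ | $P_{14}$ | 30, 48, 52, 84, 143, 0 | $Z$ |
| $P_5$ | $P_{13}$ | 31, 53, 49, 83, 142, 0 | $Z$ |
| $P_5$ | $P_4$ | 21, 35, 33, 56, 143, 0 | $Z$ |
| $P_5$ | $P_5$ | 19, 32, 32, 54, 140, 0 | $Z$ |
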